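# Local Convexity and Solution Existence in Bifunction-Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical existence theorems for set optimization problems and for scalar Ky Fan inequalities do not require local convexity. We show that the bifunction-set optimization problem, which contains both, does not inherit this property. We construct a vector Ky Fan inequality without efficient solutions whose bifunction is continuous, skew-symmetric and affine in each variable. Its feasible set is compact and convex and has the fixed point property, its ordering cone is pointed, closed and convex, and both underlying spaces are separable, complete and metrizable. In the opposite direction, we consider continuous, cone-convex–concave data with compact convex values on a metrizable compact convex set, subject to the usual diagonal condition. Such a problem is solvable if the decision space is locally convex, or the objective space is locally convex, or the cone has a nonempty interior.

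**Keywords** Bifunction-set optimization · Ky Fan inequality · Efficient solution · Non-locally convex space

**Mathematics Subject Classification** 49J40 · 90C29 · 46A16

## 1 Introduction

In set optimization, minimal solutions exist on compact sets under semicontinuity assumptions; see Theorem 4.1 of [1] and Theorem 5.8 of [2]. The proofs are order-theoretic. The scalar Ky Fan inequality [3] is solvable on compact convex subsets of any Hausdorff topological vector space, and its proof rests on the KKM–Fan lemma. Neither theory needs continuous linear functionals. Sach [4] joined the two in the bifunction-set optimization problem, posed in general topological vector spaces with an arbitrary pointed closed convex cone.

Theorem 3.1 of [4] gives solutions in this generality. Its KKM assumption, however, can fail for a linear problem with two criteria (see Remark 3.1 below). Other results on efficient solutions of vector Ky Fan inequalities assume a strictly positive functional or a base of the cone [5,6], or a continuous strongly monotonic function [7,8]. For vector variational inequalities, the existence of efficient (also called strong) solutions was raised as an open problem by Chen and Hou [9]. Positive answers under further hypotheses are given in [10–12]. These results leave a basic question about the model of [4]: are compactness, continuity and ordinary cone-convexity enough, as they are on both sides of the bridge?

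The main result of this paper, Theorem 4.1, gives a negative answer. There are separable, complete, metrizable topological vector spaces $X,Y$, a compact convex set $K\subset X$, a pointed closed convex cone $C\subset Y$, and a continuous, bi-affine, skew-symmetric map $f:K\times K\to Y$ such that
$$\forall x\in K\ \ \exists\eta\in K:\quad f(x,\eta)\in -C\setminus\{0\}.$$
Thus, even linearity and monotonicity do not ensure existence. The failure is not caused by Schauder's fixed point problem, since every continuous self-map of this $K$ has a fixed point.

Theorem 3.1 locates the obstruction. For metrizable compact convex $K$ and continuous convex data, in the sense of (A1)–(A4) below, a solution exists if $X$ is locally convex, or $Y$ is locally convex, or $C$ has a nonempty interior. In the first case, $Y$ may have no nonzero continuous linear functional.

Our set $K$ is built from almost linear maps with slowly varying logarithmic coefficients. This device goes back to Roberts' compact convex set without extreme points [13] and to the spaces of Ribe [14] and Kalton and Peck [15]. We combine it with tournaments due to Erdős [16]. The main work is to construct a cone that is both closed and pointed.

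## 2 Preliminaries

Let $C$ be a pointed closed convex cone of a real topological vector space $Y$. For nonempty sets $A_1,A_2\subset Y$, we write $A_1\le^u A_2$ if $A_1\subset A_2-C$. The following semicontinuity notions are those of [4,17].

**Definition 2.1** A set-valued map $G$ from a topological space to $Y$ is *$(-C)$-continuous* if, for each point $p$ and each open set $W\subset Y$:

(i) $G(p)\subset W$ implies $G(p')\subset W-C$ for all $p'$ near $p$;

(ii) $G(p)\cap W\ne\emptyset$ implies $G(p')\cap(W+C)\neq\emptyset$ for all $p'$ near $p$.

**Definition 2.2** Let $K$ be convex. A map $G:K\rightrightarrows Y$ is *$C$-convex* if
$$G(\lambda\eta+(1-\lambda)\eta')\le^u\lambda G(\eta)+(1-\lambda)G(\eta')$$
for all $\eta,\eta'\in K$ and $\lambda\in[0,1]$. It is *$C$-concave* if this holds with the two sides exchanged.

**Lemma 2.1** (Fan [3]) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:K\times K\to\mathbb R$ be upper semicontinuous in the first variable, convex in the second, and non-negative on the diagonal. Then, there is $x\in K$ with $\varphi(x,\eta)\ge0$ for all $\eta\in K$.*

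**Lemma 2.2** (Cancellation law [18,19]) *If $B\subset Y$ is nonempty and compact, $Z\subset Y$ is closed and convex, and $A+B\subset Z+B$, then $A\subset Z$.*

*Proof* Given $a\in A$ and $b_1\in B$, write successively $a+b_k=z_k+b_{k+1}$ with $z_k\in Z$ and $b_{k+1}\in B$. Then, $k^{-1}(z_1+\dots+z_k)=a+k^{-1}(b_1-b_{k+1})\to a$. □

**Lemma 2.3** (Erdős [16]) *For each positive integer $k$, there is a finite set $I$ with an asymmetric relation $\prec$ such that, for every $J\subset I$ with at most $k$ elements, some $i\in I$ satisfies $j\prec i$ for all $j\in J$.*

**Lemma 2.4** *Let a vector space $Z$ be the union of compact metrizable spaces $Z_1\subset Z_2\subset\cdots$, each a topological subspace of the next. Assume that, for each $r$, the map $(\lambda,\mu,y,z)\mapsto\lambda y+\mu z$ sends $[-r,r]^2\times Z_r^2$ continuously into some $Z_{r'}$. Let $P\subset Z$ be a pointed convex cone such that each $P\cap Z_r$ is closed in $Z_r$.*

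*Then, $Z$ is a linear subspace of a separable, complete, metrizable topological vector space $\widehat Z$ that induces the given topology on each $Z_r$. Moreover, $P=\widehat P\cap Z$ for some pointed closed convex cone $\widehat P\subset\widehat Z$.*

*Proof* Give $Z$ the final topology of the sets $Z_r$. A finite product of spaces of this kind carries the final topology of the products of the compact pieces [20]. Hence, this is a vector topology, and $P$ is closed.

For $y\notin P$, choose an open neighborhood $N_y$ of $0$ with $(y+N_y+N_y)\cap P=\emptyset$. Since $Z\setminus P$ is Lindelöf, countably many sets $y_k+N_{y_k}$ cover it. Choose balanced neighborhoods $U_k\subset N_{y_k}$ of $0$ with $U_{k+1}+U_{k+1}\subset U_k$. They define a coarser, separable vector topology in which $P$ is still closed. This topology is metrizable, because $\{0\}=P\cap(-P)$ is closed.

Let $\overline P$ be the closure of $P$ in the completion, so that $\overline P\cap Z=P$. Take for $\widehat Z$ the quotient of the completion by $\overline P\cap(-\overline P)$, and for $\widehat P$ the image of $\overline P$. The map $Z\to\widehat Z$ is continuous and injective, and is therefore an embedding on each $Z_r$. □

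## 3 Existence Result in the Bifunction-Set Optimization Problem

Let $K$ be a nonempty subset of a Hausdorff topological vector space $X$, and let $F_1,F_2:K\times K\rightrightarrows Y$ have nonempty values. The problem introduced in [4] is the following.

**Problem (u-BSOP):** Find $x\in K$ such that, for every $\eta\in K$,
$$F_1(x,\eta)\le^uF_2(x,\eta)\ \Longrightarrow\ F_2(x,\eta)\le^uF_1(x,\eta).$$

For $F_1=\{f\}$ and $F_2\equiv\{0\}$, it asks for an efficient solution of a vector Ky Fan inequality.

**Problem (P):** Find $x\in K$ such that $f(x,\eta)\notin-C\setminus\{0\}$ for all $\eta\in K$.

We use the following assumptions.

- **(A1)** $K$ is compact, convex and metrizable.
- **(A2)** $F_1$ and $F_2$ are $(-C)$-continuous on $K\times K$ and have compact convex values.
- **(A3)** For all $x\in K$, $F_1(x,\cdot)$ is $C$-convex and $F_2(x,\cdot)$ is $C$-concave.
- **(A4)** For all $x\in K$, $F_2(x,x)\le^uF_1(x,x)$.

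Set
$$\mathcal D:=\{p\in K\times K:F_1(p)\le^uF_2(p)\},\qquad \mathcal R:=\{p\in K\times K:F_2(p)\not\le^uF_1(p)\}.$$
A point $x$ is a solution exactly when no pair $(x,\eta)$ lies in $\mathcal D\cap\mathcal R$.

**Proposition 3.1** *Let (A1)–(A3) hold. For $s_j\ge0$ and $p_j\in K\times K$, consider the condition*
$$\sum_{j=0}^Js_jF_2(p_j)\not\le^u\sum_{j=0}^Js_jF_1(p_j).\tag{1}$$

(i) *For fixed $J$, condition (1) defines an open set of data $(s_j,p_j)_{j\le J}$. In particular, $\mathcal R$ is open.*

(ii) *Condition (1) is preserved if a term $(s,p)$ with $s\ge0$ and $p\in\mathcal D$ is added.*

(iii) *$\mathcal D$ is closed, and its sections $\mathcal D(x):=\{\eta:(x,\eta)\in\mathcal D\}$ are convex.*

*Proof* Let $A_i=\sum_js_jF_i(p_j)$. The set $A_1-C$ is closed and convex.

(i) Choose $y\in A_2$ and a neighborhood $N$ of $0$ with $y\notin A_1-C+N+N$. By (A2), the sums $A_i'$ formed with nearby data satisfy $A_1'\subset A_1+N-C$ and $y\in A_2'+N-C$. Hence, $A_2'\not\subset A_1'-C$.

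(ii) Otherwise, $A_2+sF_2(p)\subset A_1+sF_1(p)-C\subset(A_1-C)+sF_2(p)$. Lemma 2.2 then contradicts (1).

(iii) Closedness follows as in (i), with $F_1$ and $F_2$ exchanged. Convexity follows from (A3). □

**Proposition 3.2** *Let (A1)–(A4) hold, let $\mathcal D\neq\emptyset$, and assume one of the following:*

(a) *$X$ is locally convex;*

(b) *$Y$ is locally convex;*

(c) *$C$ has a nonempty interior.*

*Then, for each $\bar p\in\mathcal R$, there is a bounded function $\varphi$ satisfying the assumptions of Lemma 2.1 such that $\varphi\le0$ on $\mathcal D$ and $\varphi<0$ near $\bar p$.*

*Proof* In cases (b) and (c), a continuous linear functional $\ell$ strictly separates a point of $F_2(\bar p)$ from the closed convex set $F_1(\bar p)-C$. We choose its sign so that it is bounded above on that set. Then, $\ell\ge0$ on $C$, and the continuous function $\varphi(p)=\max\ell(F_1(p))-\max\ell(F_2(p))$ has the required properties.

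Consider case (a). Countably many continuous linear functionals separate the points of $K$. So, we may assume that $K$ is a norm-compact convex subset of $\ell^2$. For $\varepsilon>0$, set
$$W^\varepsilon:=\Big\{(x,\eta)\in K\times K:\ \operatorname{dist}\Big(\eta,\operatorname{conv}\bigcup_{\|x'-x\|<\varepsilon}\mathcal D(x')\Big)<\varepsilon\Big\}.$$
This set is open, contains $\mathcal D$, and has convex sections.

Let $(x,\eta)\notin\mathcal D$. There is an open convex set containing $\mathcal D(x)$ and lying at a positive distance from $\eta$. Since $\mathcal D$ is compact, this set contains $\mathcal D(x')$ for all $x'$ near $x$. Hence, $(x,\eta)\notin\operatorname{cl}W^\varepsilon$ for small $\varepsilon$. By compactness, every neighborhood of $\mathcal D$ contains some $\operatorname{cl}W^\varepsilon$. (This is the idea of Cellina's approximation theorem [21].)

We now choose open sets $W_j\subset K\times K$, $j\ge0$, with convex sections, and numbers $t_j>0$, $j\ge1$, such that, for every $J$,
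$$\text{(1) holds whenever } s_0=1,\quad 0\le s_j\le t_j\ \ (j\ge1),\quad p_j\in\operatorname{cl}W_j\ \ (j\ge0).\tag{2}$$
Let $W_0\ni\bar p$ be a product of two open balls of $K$ with $\operatorname{cl}W_0\subset\mathcal R$. Let $W_1=K\times K$. By Proposition 3.1(i) and compactness, a small $t_1>0$ gives (2) for $J=1$. For $J\ge2$, put $t_J=J$. By induction and Proposition 3.1(ii), condition (1) holds when the last point $p_J$ lies in $\mathcal D$. By Proposition 3.1(i) and compactness, it holds for $p_J$ in a neighborhood of $\mathcal D$. So, we can take $W_J=W^\varepsilon$ with $\varepsilon$ small.

Define
$$\varphi(x,\eta):=\inf\Big\{-\alpha_0+\sum_{j\ge1}\alpha_j/t_j\Big\},$$
where the infimum is over all finite convex combinations $\eta=\sum_{j\ge0}\alpha_j\eta_j$ such that $(x,\eta_j)\in W_j$ whenever $\alpha_j>0$. Then, $-1\le\varphi\le1/t_1$, $\varphi=-1$ on $W_0$, and $\varphi\le0$ on $\mathcal D$. The function $\varphi$ is convex in $\eta$, since the sections of each $W_j$ are convex. It is upper semicontinuous in $x$, since each $W_j$ is open.

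Suppose that $\varphi(x,x)<0$. Then, $x=\sum_j\alpha_j\eta_j$ as above, with $\alpha_0>0$ and $\alpha_j/\alpha_0<t_j$ for $j\ge1$. By (A3) and (A4),
$$\sum_j\alpha_jF_2(x,\eta_j)\le^uF_2(x,x)\le^uF_1(x,x)\le^u\sum_j\alpha_jF_1(x,\eta_j).$$
After division by $\alpha_0$, this contradicts (2). □

**Theorem 3.1** *Let (A1)–(A4) hold. If $X$ is locally convex, or $Y$ is locally convex, or $C$ has a nonempty interior, then Problem (u-BSOP) has a solution.*

*Proof* We may assume that $\mathcal D$ and $\mathcal R$ are nonempty. Since $\mathcal R$ is Lindelöf, Proposition 3.2 gives functions $\varphi_k$, $k\ge1$, such that at each point of $\mathcal R$ one of them is negative. Rescale them so that $|\varphi_k|\le1$. The function $\varphi=\sum_k2^{-k}\varphi_k$ satisfies the assumptions of Lemma 2.1 and is negative on $\mathcal D\cap\mathcal R$. The point given by that lemma is a solution. □

**Corollary 3.1** *Let $K$ be a nonempty metrizable compact convex subset of a Hausdorff locally convex space, and let $C$ be a pointed closed convex cone of any topological vector space $Y$. If $f:K\times K\to Y$ is continuous and $C$-convex in the second variable, and $f(x,x)\in C$ for all $x\in K$, then Problem (P) has a solution.*

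*Remark 3.1* Cases (b) and (c) are the usual linear scalarization (compare [5]), carried out with countably many functionals. Case (a) also covers $Y=L^p[0,1]$, $0\le p<1$, where no nonzero continuous linear functional exists.

Neither Theorem 3.1 above nor Theorem 3.1 of [4] contains the other. The latter needs no metrizability and no continuity in $\eta$. On the other hand, its assumption (ii) fails for $K=[0,1]$, $C=\mathbb R_+^2$ and $f(x,\eta)=(\eta-x,x-\eta)$.

The next example shows that convexity of the values cannot be omitted from (A2).

*Example 3.1* Let $K=[0,1]$, $Y=\mathbb R$, $C=\{0\}$ and $G(a)=[-1,-a]\cup[a,1]$. Set $F_1(x,\eta)=G(|\eta-x|/3)$ and $F_2\equiv[-1,1]$. For $a,a'\in[0,1/3]$ and $\lambda\in[1/2,1]$, the symmetric set $\lambda G(a)+(1-\lambda)G(a')$ contains the overlapping intervals
$$[\lambda a-(1-\lambda),\ \lambda-(1-\lambda)a']\quad\text{and}\quad[\lambda a+(1-\lambda)a',\ 1].$$
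So, it contains $G(a'')$ whenever $a''\ge\lambda a-(1-\lambda)a'$, and $F_1(x,\cdot)$ is $C$-convex. All the assumptions of Theorem 3.1 hold, except convexity of the values of $F_1$. There is no solution, since $F_1(x,\eta)\subsetneq F_2(x,\eta)$ for $\eta\ne x$.

## 4 Nonexistence Result Without Local Convexity

We obtain $K$ as an inverse limit of simplices. Each vertex $v$ of a simplex has two images, $p(v)$ and $q(v)$, in the preceding simplex. A large mass at $v$ is sent to $p(v)$, and a very small mass is sent to $q(v)$. The transition is so slow that the limit has a linear structure. A point $x$ will be improved by a sequence of vertices whose $q$-images approximate $x$. Averages of very many such improvements then collapse to $x$, while a tournament prevents a small number of improvements from cancelling each other.

### 4.1 The Feasible Set

For $n\ge0$, put $\delta_n=2^{-n}$ and fix an integer $k_n\ge2^n\exp(2^n)$. Let $(I_n,\prec)$ be given by Lemma 2.3 with $k=k_n$. Set $\kappa=e^4$, $\omega_n(0)=0$, and
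$$\omega_n(s):=\min\{1,\max\{0,1+\delta_n\ln s\}\},\quad s>0.$$
Thus, $\omega_n(1)=1$, and $\omega_n(s)=0$ for $s\le\exp(-2^n)$.

We define finite sets $V_n$ inductively, starting with a singleton $V_0$. Let $E_n=\ell^1(V_n)$, with unit vectors $e_v$ and probability simplex $\Delta_n$. All norms on these spaces and on their tensor squares are $\ell^1$-norms. Inequalities, absolute values and positive parts are taken coordinatewise. Choose a finite $\delta_n$-net $Q_n\subset\Delta_n$ containing all the unit vectors, and put
$$V_{n+1}:=V_n\times Q_n\times I_n.$$
For $v\in V_{n+1}$, write $v=(p(v),q(v),i(v))$. Write $w\prec v$ if $i(w)\prec i(v)$.

For $0\le\rho\in E_{n+1}$, define a linear map $L_\rho:E_{n+1}\to E_n$ by
$$L_\rho e_v:=\omega_n(\rho(v))\,e_{p(v)}+\big(1-\omega_n(\rho(v))\big)\,q(v).$$
It maps $\Delta_{n+1}$ into $\Delta_n$. Hence, it is positive, does not increase norms, and preserves the norms of non-negative vectors. Finally, set
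$$\pi_n(a):=L_{|a|}a,\qquad \pi_{nm}:=\pi_n\circ\dots\circ\pi_{m-1}:E_m\to E_n,$$
where $\pi_{nn}$ is the identity.

**Proposition 4.1** (i) *Each $\pi_{nm}$ is $\kappa$-Lipschitz, maps $\Delta_m$ into $\Delta_n$, and satisfies $\|\pi_{nm}(a)\|\le\|a\|$.*

(ii) *If $a,\rho\in E_{n+1}$, $\theta\ge1$ and $|a|\le\theta\rho$, then*
$$\|\pi_n(a)-L_\rho a\|\le2\delta_n\big(\|\rho\|+\|a\|\ln\theta\big).$$

(iii) *Given $\rho\in\Delta_m$, define linear maps $\Lambda_n:E_m\to E_n$ and points $\rho_n\in\Delta_n$, $n\le m$, by*
$$\Lambda_m=\mathrm{id},\qquad\rho_n=\Lambda_n\rho,\qquad\Lambda_n=L_{\rho_{n+1}}\Lambda_{n+1}.\tag{3}$$
*If $\|a\|\le1$, $\theta\ge1$ and $|a|\le\theta\rho$, then $\|\pi_{nm}(a)-\Lambda_na\|\le4\kappa\theta\delta_n$.*

*Proof* (i) The function $\alpha(s)=s\,\omega_n(|s|)$ is continuous and piecewise smooth, with $0\le\alpha'\le1+\delta_n$. The coordinate $s=a(v)$ contributes $\alpha(s)e_{p(v)}+(s-\alpha(s))q(v)$ to $\pi_n(a)$. The derivative of this expression has norm at most $\alpha'+|1-\alpha'|\le1+2\delta_n$. So, $\pi_n$ is $(1+2\delta_n)$-Lipschitz, and $\prod_n(1+2\delta_n)\le\kappa$. The other assertions follow from the properties of $L_\rho$.

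(ii) The left-hand side is at most
$$2\delta_n\sum_{a(v)\ne0}|a(v)|\,\Big|\ln\frac{|a(v)|}{\rho(v)}\Big|.$$
A summand is at most $\rho(v)$ if $|a(v)|\le\rho(v)$, and at most $|a(v)|\ln\theta$ otherwise.

(iii) We have $|\Lambda_{l+1}a|\le\theta\rho_{l+1}$. By (ii), $\|\pi_l(\Lambda_{l+1}a)-\Lambda_la\|\le2\theta\delta_l$. Apply $\pi_{nl}$, use (i), and sum over $n\le l<m$. □

A *thread* is a bounded sequence $x=(x_n)$ with $x_n\in E_n$ and $\pi_n(x_{n+1})=x_n$ for all $n$. Let $X_0$ be the set of threads, and set
$$B_r:=\{x\in X_0:\sup_n\|x_n\|\le r\},\qquad K:=\{x\in X_0:x_n\in\Delta_n\text{ for all }n\}.$$
With the product topology, these sets are compact and metrizable.

**Proposition 4.2** *There is a vector space structure on $X_0$ such that*
$$\|(\lambda x+\mu y)_n-\lambda x_n-\mu y_n\|\to0\tag{4}$$
*for all $x,y\in X_0$ and $\lambda,\mu\in\mathbb R$. The sets $B_r$ satisfy the assumptions of Lemma 2.4 with $P=\{0\}$. The set $K$ is nonempty and convex, and every continuous map $T:K\to K$ has a fixed point.*

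*Proof* By Proposition 4.1(i), two threads whose difference tends to zero are equal. So, $X_0$ injects into the vector space of bounded sequences modulo null sequences. We show that its image is a linear subspace.

Let $x,y\in B_r$, $|\lambda|,|\mu|\le r$ and $u_n=\lambda x_n+\mu y_n$. Apply Proposition 4.1(ii) to $x_{n+1}$, $y_{n+1}$ and $u_{n+1}$, with $\theta=1$ and $\rho=|x_{n+1}|+|y_{n+1}|+|u_{n+1}|$. This gives $\|\pi_n(u_{n+1})-u_n\|\le c_r\delta_n$, where $c_r$ depends only on $r$. Therefore,
$$z_n:=\lim_{m\to\infty}\pi_{nm}(\lambda x_m+\mu y_m)$$
exists, uniformly in $(\lambda,\mu,x,y)$, and $\|z_n-u_n\|\le2\kappa c_r\delta_n$. The sequence $z$ is a thread and represents $\lambda x+\mu y$. The formula shows that $z$ depends continuously on the data, that
$$\|z_n\|\le|\lambda|\sup_m\|x_m\|+|\mu|\sup_m\|y_m\|,$$
and that $K$ is convex.

Fix $i_n\in I_n$. The linear map $e_v\mapsto e_{(v,e_v,i_n)}$ is a right inverse of $\pi_n$ and sends $\Delta_n$ into $\Delta_{n+1}$. Hence, there are continuous maps $\sigma_n:\Delta_n\to K$ with $(\sigma_n(a))_n=a$. By Brouwer's theorem, some $a\in\Delta_n$ satisfies $(T\sigma_n(a))_n=a$. The point $x^{(n)}=\sigma_n(a)$ agrees with $Tx^{(n)}$ in the coordinates $0,\dots,n$. Any cluster point of $(x^{(n)})$ is a fixed point of $T$. □

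We call $(x,\eta)\in K\times K$ an *admissible pair* if $\eta_n=e_{v_n}$ for some vertices $v_n\in V_n$ and, for all $n$,
$$\|q(v_{n+1})-x_n\|\le\delta_n,\qquad x_{n+1}(w)\le1/k_n\ \text{ whenever } w\not\prec v_{n+1}.\tag{5}$$
Since $\pi_n(e_v)=e_{p(v)}$, a sequence $(e_{v_n})$ is a thread exactly when $p(v_{n+1})=v_n$ for all $n$. The admissible pairs form a closed subset $\Omega$ of $K\times K$.

**Every $x\in K$ belongs to an admissible pair $(x,\eta)$.** Indeed, given $v_n$, choose $q\in Q_n$ within $\delta_n$ of $x_n$. Fewer than $k_n$ vertices $w$ satisfy $x_{n+1}(w)>1/k_n$. So, some $i\in I_n$ satisfies $i(w)\prec i$ for all of them, and we put $v_{n+1}=(v_n,q,i)$.

### 4.2 The Ordering Cone

For $a,b\in E_n$, let $a\otimes b$ be the matrix with entries $a(w)b(v)$, and let $a\wedge b=a\otimes b-b\otimes a$. Then, $\|a\wedge b\|\le2\|a\|\|b\|$. For $x,y\in X_0$, let $x\wedge y$ be the class of the sequence $(x_n\wedge y_n)$ modulo null sequences. By (4), this operation is bilinear and skew-symmetric. Let $Y_0$ be the linear span of these classes.

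For a tuple $\tau=(y^1,z^1,\dots,y^r,z^r)\in B_1^{2r}$, write
$$\tau_n:=\sum_{k=1}^ry^k_n\wedge z^k_n,\qquad[\tau]:=\sum_{k=1}^ry^k\wedge z^k.$$
Every element of $Y_0$ has the form $[\tau]$ for some $r$.

An *$M$-list at level $n$* is a finite, possibly empty, family $(u^j,x^j,\eta^j)_j$ with $(x^j,\eta^j)\in\Omega$ and $u^j\in E_n$, such that
$$0\le u^j\le\mu_j\rho,\qquad\sum_j\mu_j\le M$$
for some $\rho\in\Delta_n$ and some numbers $\mu_j\ge0$. Its *error* with respect to a matrix $t\in E_n\otimes E_n$ is
$$\Big\|t-\sum_ju^j\wedge\eta^j_n\Big\|+\sum_j\big\|u^j-\|u^j\|x^j_n\big\|.$$
Let $d_n(t;M)$ be the infimum of these errors. It is $1$-Lipschitz in $t$. So, the following definition does not depend on the choice of $\tau$:
$$C_0:=\{[\tau]\in Y_0:\ d_n(\tau_n;M)\to0\text{ for some }M\}.$$

Lists can be multiplied by non-negative scalars. The union of an $M$-list and an $M'$-list is a $2(M+M')$-list, as one sees by averaging the two vectors $\rho$. Hence, $C_0$ is a convex cone. Moreover,
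$$x\wedge\eta\in C_0\setminus\{0\}\quad\text{for all }(x,\eta)\in\Omega.\tag{6}$$
Indeed, the one-term list $(x_n,x,\eta)$ has error zero, and $\|x_n\wedge\eta_n\|=2(1-x_n(v_n))\to2$ by (5).

The next proposition moves lists to lower levels. We call a list at level $n+1$ *thin* if its vectors $\eta^j_{n+1}$ take at most $\exp(2^n)$ distinct values.

**Proposition 4.3** *Let $\tau\in B_1^{2r}$.*

(i) *For $n\le m$ and $M\ge0$,*
$$d_n(\tau_n;2M)\le3\kappa\,d_m(\tau_m;M)+64\kappa(M+r^2)\delta_n.$$

(ii) *If $[\tau]\in C_0$, then, for some $M'$, there are thin $M'$-lists at all levels $n+1$ whose errors with respect to $\tau_{n+1}$ tend to zero.*

*Proof* (i) Take an $M$-list at level $m$ with error $\varepsilon$ with respect to $\tau_m$, and discard its terms with $u^j=0$. Choose $\rho'\in\Delta_m$ with
$$\sum_k\big(|y^k_m|+|z^k_m|\big)\le2r\rho'.\tag{7}$$
Let $\rho$ be the average of $\rho'$ and the dominating vector of the list. Then, $|y_m^k|,|z_m^k|\le4r\rho$, and $u^j\le\mu_j\rho$ with $\sum_j\mu_j\le2M$. Define $\Lambda_l$ and $\rho_l$ by (3).

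By Proposition 4.1(iii), $\|\Lambda_ny^k_m-y^k_n\|\le16\kappa r\delta_n$, and likewise for $z^k$. Thus,
$$\|(\Lambda_n\otimes\Lambda_n)\tau_m-\tau_n\|\le64\kappa r^2\delta_n.\tag{8}$$

Fix one term $(u,x,\eta)$ of the list, and omit the index $j$. Write $\eta_l=e_{v_l}$, $\lambda=\|u\|\le\mu$ and $\gamma=\|u-\lambda x_m\|$. Apply Proposition 4.1(iii) to $u/\lambda$ with $\theta=\mu/\lambda$. Together with Proposition 4.1(i) and (5), this gives
$$\|\Lambda_lu-\lambda x_l\|\le\kappa\gamma+4\kappa\mu\delta_l\qquad(l\le m),\tag{9}$$
$$\|\Lambda_lu-\lambda q(v_{l+1})\|\le\kappa\gamma+5\kappa\mu\delta_l\qquad(l<m).\tag{10}$$

Put $\beta_m=1$ and $\beta_l=\beta_{l+1}\,\omega_l(\rho_{l+1}(v_{l+1}))$. With $L=L_{\rho_{l+1}}$, we have
$$(L\otimes L)\big(\beta_{l+1}\Lambda_{l+1}u\wedge\eta_{l+1}\big)=\beta_l\,\Lambda_lu\wedge\eta_l+(\beta_{l+1}-\beta_l)\,\Lambda_lu\wedge q(v_{l+1}).$$
Since $q\wedge q=0$, the norm of $\Lambda_lu\wedge q(v_{l+1})$ is at most twice the bound in (10). The numbers $\beta_{l+1}-\beta_l$ are non-negative with sum at most $1$, and $L\otimes L$ does not increase norms. Therefore,
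$$\|(\Lambda_n\otimes\Lambda_n)(u\wedge\eta_m)-\beta_n\Lambda_nu\wedge\eta_n\|\le2\kappa\gamma+10\kappa\mu\delta_n.\tag{11}$$

The family
$$\big(\beta^j_n\Lambda_nu^j,\ x^j,\ \eta^j\big)_j\tag{12}$$
is a $2M$-list at level $n$, with dominating vector $\rho_n$. By (8), (9) and (11), its error with respect to $\tau_n$ is at most
$$3\kappa\varepsilon+28\kappa M\delta_n+64\kappa r^2\delta_n.$$
This proves (i).

(ii) Choose $M$-lists at all levels $m$ with errors $\varepsilon_m\to0$, and apply the above construction to each of them. The total mass $s_n^{(m)}=\sum_j\beta_n^j\|u^j\|$ of the list (12) lies in $[0,M]$ and is nondecreasing in $n$. Along a diagonal subsequence of $m$, we have $s_n^{(m)}\to s_n$ for every $n$. The sequence $(s_n)$ is bounded and nondecreasing, so $s_{n+1}-s_n\to0$. Hence, we can choose $m=m(n)>n$ such that
$$s^{(m(n))}_{n+1}-s^{(m(n))}_n\to0.$$

In the list (12) at level $n+1$, obtained from level $m(n)$, replace $\beta^j_{n+1}$ by $\beta^j_n$. The error grows by at most $2(s^{(m(n))}_{n+1}-s^{(m(n))}_n)$, so it still tends to zero. Discard the terms with $\beta_n^j=0$. Each remaining term satisfies $\rho_{n+1}(v^j_{n+1})>\exp(-2^n)$. Since $\rho_{n+1}\in\Delta_{n+1}$, the resulting $2M$-list is thin. □

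**Proposition 4.4** *The cone $C_0$ is pointed, and the set $\{\tau\in B_1^{2r}:[\tau]\in C_0\}$ is closed for every $r$.*

*Proof* Throughout, $\tau$ is fixed, and $o(1)$ denotes a number, or a matrix in norm, that tends to zero as $n\to\infty$.

*Step 1: few vertices cannot cancel.* Let
$$H=\sum_j\lambda_j\,x^j_{n+1}\otimes\eta^j_{n+1},\qquad\lambda_j\ge0,\quad(x^j,\eta^j)\in\Omega,$$
where the vertices of the $\eta^j_{n+1}$ lie in a set $S$ with $|S|\le2\exp(2^n)$. The entrywise minimum of $H$ and its transpose $H^{\mathsf T}$ is supported in $S\times S$. For any $w,v$, at least one of $w\not\prec v$ and $v\not\prec w$ holds. So, by (5),
$$\|H-(H-H^{\mathsf T})^+\|=\|\min(H,H^{\mathsf T})\|\le2\sum_{\substack{w,v\in S\\ w\not\prec v}}H(w,v)\le\frac{2|S|}{k_n}\|H\|\le4\delta_n\|H\|.\tag{13}$$

*Step 2: pointedness.* Let $[\tau]$ and $-[\tau]$ belong to $C_0$. Take thin lists for both, by Proposition 4.3(ii). Form the corresponding matrices $H_1$ and $H_2$ as in Step 1, with $\lambda_j=\|u^j\|$. Their norms are bounded, and
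$$H_1-H_1^{\mathsf T}=\tau_{n+1}+o(1),\qquad H_2-H_2^{\mathsf T}=-\tau_{n+1}+o(1).$$
Applying (13) to $H_1+H_2$ gives $\|H_1+H_2\|=o(1)$. Both matrices are non-negative, so $\|H_1\|=o(1)$. Hence, $[\tau]=0$.

*Step 3: the size of the lists can be bounded in terms of $r$ alone.* Let $\tau\in B_1^{2r}$ and $[\tau]\in C_0$. We claim that
$$d_n(\tau_n;4r^2)\to0.\tag{14}$$
Take thin $M'$-lists $(u^j,x^j,\eta^j)_j$ at levels $n+1$ with errors $o(1)$. By (13), and since taking positive parts is $1$-Lipschitz,
$$\sum_ju^j\otimes\eta^j_{n+1}=\tau_{n+1}^++o(1).$$
Let $S$ be the set of vertices of the list. For $v\in S$, put $J_v=\{j:\eta^j_{n+1}=e_v\}$ and $g^v=\tau^+_{n+1}(\cdot,v)$. Then,
$$\sum_{v\in S}\Big\|g^v-\sum_{j\in J_v}u^j\Big\|=o(1),\qquad\tau_{n+1}=\sum_{v\in S}g^v\wedge e_v+o(1).\tag{15}$$

Choose $\rho'$ and $\rho$ for this list as in the proof of Proposition 4.3(i), with $m=n+1$, and let $L=L_\rho$. Summing (10) over $j$ and using (15), we obtain
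$$\sum_{v\in S}\big\|Lg^v-\|g^v\|q(v)\big\|=o(1).\tag{16}$$
For each $v\in S$, let $(x^v,\eta^v)$ be one of the pairs with index in $J_v$, and put $\tilde u^v=\omega_n(\rho(v))Lg^v$. By (7), $|\tau_{n+1}|\le4r^2\rho'\otimes\rho'$. Consequently,
$$0\le\tilde u^v\le4r^2\rho'(v)\,L\rho',$$
and $(\tilde u^v,x^v,\eta^v)_{v\in S}$ is a $4r^2$-list at level $n$.

By (5) and (16), $\sum_v\|\tilde u^v-\|\tilde u^v\|x^v_n\|=o(1)$. By (8) and (15),
$$\begin{aligned}\tau_n&=\sum_{v\in S}Lg^v\wedge Le_v+o(1)\\&=\sum_{v\in S}\tilde u^v\wedge\eta^v_n+\sum_{v\in S}\big(1-\omega_n(\rho(v))\big)\,Lg^v\wedge q(v)+o(1).\end{aligned}$$
The last sum is $o(1)$ by (16). This proves (14).

*Step 4: closedness.* Let $m\to\infty$ in Proposition 4.3(i), with $M=4r^2$, and use (14). For $\tau\in B_1^{2r}$, this gives the forward implication in
$$[\tau]\in C_0\iff d_n(\tau_n;8r^2)\le320\,\kappa r^2\delta_n\ \text{ for all }n.$$
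The reverse implication follows from the definition of $C_0$. Each inequality on the right defines a closed set of tuples $\tau$. □

### 4.3 The Main Result

**Theorem 4.1** *There exist separable, complete, metrizable topological vector spaces $X$ and $Y$, a nonempty compact convex set $K\subset X$, a pointed closed convex cone $C\subset Y$, and a continuous map $f:K\times K\to Y$ with the following properties:*

(i) *$f$ is affine in each variable, and $f(x,\eta)=-f(\eta,x)$ for all $x,\eta\in K$;*

(ii) *Every continuous map from $K$ to itself has a fixed point;*

(iii) *There is a compact set $A\subset-C\setminus\{0\}$ such that, for each $x\in K$, some $\eta\in K$ satisfies $f(x,\eta)\in A$.*

*In particular, Problem (P) has no solution, and assumptions (A1)–(A4) alone do not imply that Problem (u-BSOP) has a solution.*

*Proof* By Proposition 4.2 and Lemma 2.4, the space $X_0$ lies in a separable, complete, metrizable topological vector space $X$ in which $K$ keeps its topology. Thus, $K$ is compact and convex, and (ii) holds.

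Let $Z_r=\{[\tau]:\tau\in B_1^{2r}\}$, with the quotient topology. By Proposition 4.4, $[\tau]=[\tau']$ holds exactly when both $[\tau]-[\tau']$ and $[\tau']-[\tau]$ lie in $C_0$. By the same proposition, applied with $2r$, this is a closed condition on $(\tau,\tau')$. Hence, $Z_r$ is a Hausdorff quotient of a compact metrizable space, and so it is compact and metrizable.

The inclusion $Z_r\to Z_{r+1}$ is continuous, and is therefore an embedding. Addition is induced by concatenation of tuples. Multiplication by $\lambda\in[-r,r]$ is induced by replacing each $y^k$ with $(\lambda/r)y^k$ and repeating the tuple $r$ times. Continuous surjections between compact Hausdorff spaces are quotient maps, so these operations are continuous as required in Lemma 2.4. Each $C_0\cap Z_r$ is closed, by Proposition 4.4.

Lemma 2.4 now gives a separable, complete, metrizable topological vector space $Y\supset Y_0$ and a pointed closed convex cone $C\subset Y$ with $C\cap Y_0=C_0$. Define
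$$f(x,\eta):=\eta\wedge x.$$
This map is continuous from $K\times K$ into $Z_1$ and satisfies (i). The set $A=f(\Omega)$ is compact, and it lies in $-C\setminus\{0\}$ by (6). Since every $x\in K$ belongs to an admissible pair, (iii) follows. Finally, $F_1=\{f\}$ and $F_2\equiv\{0\}$ satisfy (A1)–(A4). □

*Remark 4.1* We have $f(x,\eta)=\langle Tx,\eta-x\rangle$, where $\langle Tx,h\rangle:=h\wedge x$ is bilinear on $X_0$ and $\langle Tx-T\eta,x-\eta\rangle=0$. So, the example is a linear monotone vector variational inequality without strong solutions. In general topological vector spaces, the existence question of [9] therefore has a negative answer even for this class.

*Remark 4.2* By Theorem 3.1, neither space in Theorem 4.1 is locally convex, and $C$ has an empty interior. By Corollary 3.1, the restriction of the problem to any nonempty polytope in $K$ is solvable. For each fixed $x$, the compact set $f(x,K)$ has $C$-minimal points, and Lemma 2.1 applies on $K$. Thus, the optimization problems, the scalar inequalities and the restrictions to polytopes associated with the example are all solvable.

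## 5 Conclusions

Local convexity plays no role in the basic existence theorems for set optimization and for the scalar Ky Fan inequality, but it matters in the model that joins them. Under (A1)–(A4), local convexity of either space, or a nonempty interior of the cone, guarantees a solution (Theorem 3.1). Without these alternatives, existence can fail even for a single-valued, bi-affine, skew-symmetric bifunction (Theorem 4.1).

The ordered space in Theorem 4.1 is constructed for the purpose. We do not know whether the same failure can occur for $Y=L^0[0,1]$ with its natural cone and a non-locally convex $X$. A positive existence theorem there would contain Schauder's theorem for compact convex subsets of $L^0[0,1]$, as the pointwise product $f(x,\eta)=(x-Tx)(\eta-x)$ shows. Non-metrizable feasible sets are not treated in this paper.
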